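\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\ind}{\mathfrak{I}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\nuc}[1]{\|#1\|_{\mathrm{nuc}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
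\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\xs}{x^\star}

\title{A universal barrier for linearly involved convex regularizers and its removal by LiGME, with application to sparse and low-rank denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For signals with several structures at once, we prove a polynomial gap in accuracy between the LiGME model and every choice of its convex counterpart.
The first result is a barrier for all weighted sums of $\ell_1$, group and nuclear norms composed with arbitrary linear operators of arbitrary size.
For $n\times n$ rank-one matrices with $k$-sparse factors, every such regularizer needs $\Omega(\min\{n,k^2\})$ Gaussian measurements and has denoising risk $\Omega(\sigma^2\min\{n,k^2\})$ on strong signals.
For rank-one tensors of order $d$ the barrier is $n^{\lceil d/2\rceil}$, so no linear operator improves on the square unfolding by more than a constant factor.
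The second result is that Moreau enhancement removes the denoising barrier.
One strongly convex program attains risks $O(\sigma^2k)$ and $O(\sigma^2n)$ respectively, at a signal strength that is optimal for the model up to a logarithmic factor.
Under the planted clique hypothesis, a polynomial gap persists against all nonexpansive denoisers computable in polynomial time.
\end{abstract}

\section{Introduction}
This paper asks how much is gained by nonconvex enhancement in the estimation model
\begin{equation}
\label{eq:model}
\operatorname*{minimize}_{x\in\Cs}\ J(x):=\frac12\norm{y-Ax}^2+\sum_{i\in\ind}\mu_i\,\Psi_{B_i}(\opL_ix),
\end{equation}
where $y$ is the observation, $A$ and $\opL_i$ are linear operators, $\Cs$ is a closed convex set, and $\Psi_{B_i}$ is the generalized Moreau enhancement of a convex seed $\Psi$ (see Section \ref{sec:ligme}).
This is the Linearly involved Generalized Moreau Enhanced (LiGME) model of Abe, Yamagishi and Yamada \cite{abe}, which extends the minimax concave penalties of \cite{zhang,selesnick}.
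Its regularizers are nonconvex, but suitable $B_i$ keep $J$ convex.
Yata and Yamada \cite{yata} solve \eqref{eq:model} under early and asymptotic constraints.
They also point out that two convex penalties underestimate a signal twice, and their best experimental result comes from sharing the available convexity between two enhanced penalties.
Parekh and Selesnick \cite{parekh} proposed a similar sharing for sparse low-rank matrices.

On the convex side, combining priors has a known limitation.
Oymak et al.\ \cite{oymak} showed that a combination of the norms associated with the individual structures needs essentially as many measurements as the best one of them; see also \cite{mu,kliesch}.
This leaves open the possibility that better operators $\opL_i$ do the job.
The square unfolding of a tensor improves polynomially on the usual unfoldings \cite{mu}, and the nuclear norm of a linear lifting was proposed for sparse low-rank matrices \cite{rbv}.
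Tight atomic norms exist but are computationally intractable \cite{rov}.
To show that enhancement is needed, one must therefore rule out \emph{all} operators and weights.

In Section \ref{sec:barrier} we do so, with no restriction on the number or size of the operators and with no complexity assumption.
To our knowledge, earlier barriers concern only prescribed families of norms.
Ours can be viewed as an analytic counterpart of the barrier for rank methods in algebraic complexity \cite{egow}.
Its main tool is an inequality of noncommutative Khintchine--Rosenthal type, which we prove from scratch.

In Section \ref{sec:escape} we show that enhancement removes the barrier in denoising.
Enhanced regularizers can divide the noise among themselves without adding bias, and the risk falls to the number of degrees of freedom of the joint structure.
For example, it falls from order $n$ to order $\sqrt n$ for rank-one matrices with $\sqrt n$-sparse factors, and from order $n^2$ to order $n$ for rank-one tensors of order three or four.
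We also determine how much nonconvexity this requires.
Oracle properties of concave penalties are well known \cite{zhang,gwl,ghg}, and rates of this kind are attained by iterative nonconvex procedures \cite{ymb,zx}.
The point here is that a convex program of the form \eqref{eq:model} attains them, while no unenhanced sum of linearly involved $\ell_1$, group and nuclear norms does.

\section{Preliminaries}
\subsection{Notation}
Fix $d\ge2$. Let $n\ge2$, $1\le k\le n$, $[n]:=\{1,\dots,n\}$, $\X:=(\R^n)^{\otimes d}$ and $N:=n^d$.
The Euclidean (Frobenius), spectral and nuclear norms are $\norm\cdot$, $\op\cdot$ and $\nuc\cdot$.
The orthogonal projection onto a subspace $U$ is $P_U$, and $\prox_f(y)$ is the minimizer of $f+\frac12\norm{y-\cdot}^2$.
The \emph{mode-$j$ unfolding} of a tensor is the matrix whose rows are labelled by the $j$th index and whose columns are labelled by the other indices.
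The \emph{square unfolding} of a tensor of order $s$ labels its rows by the first $\lfloor s/2\rfloor$ indices.

Throughout, $Z$ is a standard Gaussian element of $\X$ and $\sigma>0$ is the noise level.
We use the following standard bounds \cite{ds}.
Except with probability $e^{-\eta^2/2}$, a standard Gaussian $q\times q'$ matrix has spectral norm at most $\sqrt q+\sqrt{q'}+\eta$.
With the same exceptional probability, a standard Gaussian vector in $\R^q$ has norm at most $\sqrt q+\eta$, and a standard Gaussian scalar has modulus at most $\eta$.
The symbol $o(1)$ refers to $n\to\infty$ with $d$ fixed, uniformly in all other quantities.

\subsection{LiGME model with nuclear norm seeds}
\label{sec:ligme}
\begin{problem}[LiGME model \cite{abe,yata}]
\label{prob:ligme}
Let $\ind$ be finite and let $\Cs\subset\X$ be nonempty, closed and convex.
For $i\in\ind$, let $\mu_i>0$, let $\opL_i$ be a linear operator from $\X$ to real matrices of any size, and let $B_i$ be a linear operator defined on these matrices.
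Consider \eqref{eq:model} with
\[
\Psi_{B}(M):=\nuc M-\min_V\Big[\nuc V+\tfrac12\norm{B(M-V)}^2\Big].
\]
The total regularizer is $f-H$, where
\begin{equation}
\label{eq:f}
f(x):=\sum_{i\in\ind}\mu_i\nuc{\opL_ix},\qquad
H(x):=\sum_{i\in\ind}\mu_i\min_V\Big[\nuc V+\tfrac12\norm{B_i(\opL_ix-V)}^2\Big].
\end{equation}
Put $\Lambda:=\sum_i\mu_i\opL_i^*B_i^*B_i\opL_i$.
The \emph{overall convexity condition} is $\Lambda\preceq A^*A$.
If all $B_i$ vanish, then $H=0$ and only the \emph{linearly involved convex regularizer} $f$ remains.
\end{problem}

\begin{example}[Regularizers of the form $f$]
The nuclear norm of a $1\times1$ matrix is its modulus, and that of a row vector is its Euclidean norm.
Hence $f$ covers the lasso, the fused lasso, total variation, sums of overlapping group norms, and $\ell_1$ analysis in any frame.
It also covers nuclear norms of unfoldings, Hankel liftings and slices in any transform domain,\footnote{The nuclear norm of a complex matrix is half that of its real representation.} and every weighted sum of these.
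\end{example}

\begin{proposition}[Basic properties; cf.\ \cite{abe}]
\label{prop:basic}
\quad
\begin{enumerate}[(a)]
\item The functions $H$ and $\frac12\ip{\cdot}{\Lambda\cdot}-H$ are convex and differentiable. Moreover $\nabla H(0)=0$, and $|\ip{\nabla H(x)}{w}|\le f(w)$ for all $x,w$.
\item If $A=\Id$ and $\Lambda\preceq\theta\Id$ with $0\le\theta<1$, then $J$ is $(1-\theta)$-strongly convex. Its minimizer $T(y)$ over $\Cs$ is $(1-\theta)^{-1}$-Lipschitz in $y$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first function in (a) is a partial minimum of a jointly convex function, and the second is a sum of maxima of affine functions.
Their sum is differentiable, so each is differentiable.
We have $H\ge H(0)=0$, and translating $V$ by $\opL_iw$ gives $|H(x+w)-H(x)|\le f(w)$.
This proves (a).
Part (b) follows from (a) and the strong monotonicity of the subdifferential.
\end{proof}
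We call $\theta$ the \emph{convexity budget}.

\subsection{Simultaneously structured signals}
Our test signals are the unit-norm sparse rank-one tensors
\[
\At:=\big\{v_1\otimes\dots\otimes v_d\ \big|\ \text{each $v_j\in\{0,\pm k^{-1/2}\}^n$ has exactly $k$ nonzero entries}\big\}.
\]
They span $\X$.
Rank-one tensors with prescribed $k$-sparse supports have $d(k-1)+1$ degrees of freedom.
The barrier will be
\begin{equation}
\label{eq:beta}
\beta:=\min_{t\in\{0,\dots,d\}}k^t\,n^{\lceil(d-t)/2\rceil}.
\end{equation}
It satisfies $k\le\beta\le N$, and
\[
\beta=\min\{n,k^2\}\ \text{ if }d=2,\qquad
\beta=n^{\lceil d/2\rceil}\ \text{ if }k=n,\qquad
\beta=k^d\ \text{ if }k\le\sqrt n.
\]
We put $K_d:=162^d$ and make no attempt to optimize this constant.

\section{A barrier for all linearly involved convex regularizers}
\label{sec:barrier}
\begin{theorem}
\label{thm:barrier}
Let $f$ be any function of the form \eqref{eq:f}, and let $x$ maximize $f$ over $\At$.
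\begin{enumerate}[(a)]
\item (Denoising).
\[
\liminf_{a\to\infty}\ \E\norm{\prox_f(ax+\sigma Z)-ax}^2\ \ge\ \frac{\sigma^2\beta}{4K_d^2}.
\]
\item (Noiseless recovery).
Let $A:\X\to\R^m$ have independent standard Gaussian entries.
The probability that $x$ is the unique minimizer of $f$ on $\{v\mid Av=Ax\}$ is at most $3K_d\sqrt{m/\beta}$.
\end{enumerate}
\end{theorem}

The theorem rests on the fact that $f$ cannot be much larger on noise than on $\At$.

\begin{proposition}
\label{prop:key}
Every $f$ of the form \eqref{eq:f} satisfies
\begin{equation}
\label{eq:key}
\E f(Z)\le K_d\,\frac{N}{\sqrt\beta}\,\max_{x\in\At}f(x).
\end{equation}
\end{proposition}

To prove it, put $p:=k/n$.
Let $\xi_{j,i}$ $(j\in[d],\ i\in[n])$ be independent, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to $0$ otherwise.
For $S\subset[d]$ and $\bi_S=(i_j)_{j\in S}$, write $\xi_{\bi_S}:=\prod_{j\in S}\xi_{j,i_j}$.
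The variables $\xi_\bi$, $\bi\in[n]^d$, are orthonormal, and they are the entries of a random rank-one tensor $\xi\in\X$.

Let $W=(W_\bi)_{\bi\in[n]^d}$ be a family of matrices of a common size.
Given a partition $(R,C,D)$ of $[d]$ into three possibly empty sets and a value of $\bi_D$, let $W[R,C,\bi_D]$ be the block matrix whose block $(\bi_R,\bi_C)$ is $W_\bi$.
Define
\[
\tn W:=\max_{(R,C,D)}\ \max_{\bi_D}\ p^{-|D|/2}\op{W[R,C,\bi_D]}.
\]

\begin{lemma}
\label{lem:ext}
There is a matrix-valued function $F$ of the variables $\xi_{j,i}$ such that $\op F\le81^d\tn W$ everywhere and $\E[\xi_\bi F]=W_\bi$ for all $\bi$.
\end{lemma}

For $p=1$ this is a dual form of the noncommutative Khintchine inequality \cite{lpp} and its multi-index version \cite{hp}.
The terms with $D\neq\emptyset$ are of the kind found in noncommutative Rosenthal inequalities \cite{jx}.
We adapt the truncation method of \cite{hp,hm}.

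\begin{proof}
By homogeneity assume $\tn W\le1$, and put $F_W:=\sum_\bi\xi_\bi W_\bi$.
For a vector-valued function $g$ of the variables, let $\norm g_2^2:=\E\norm g^2$.
Let $\mathcal P_\ell$ be the span of the functions that depend, for each $j$, on at most $\ell$ of the variables $\xi_{j,1},\dots,\xi_{j,n}$.

\emph{Step 1: multiplication by $F_W$ is bounded in low degree.}
Let $E_{j,i}$ be the operator that averages over $\xi_{j,i}$, and let $Q_{j,i}:=\Id-E_{j,i}$.
These are commuting orthogonal projections.
As for $\xi_{\bi_S}$, a subscript $\bi_S$ denotes a product over $j\in S$.
The commuting operators $\sum_iQ_{j,i}$ preserve $\mathcal P_\ell$ and have eigenvalues in $\{0,\dots,\ell\}$ there. Hence
\begin{equation}
\label{eq:degree}
\sum_{\bi_S}\norm{Q_{\bi_S}g}_2^2\le\ell^{|S|}\norm g_2^2\qquad(g\in\mathcal P_\ell).
\end{equation}
Regard $\xi_{j,i}$ as a multiplication operator and put $\alpha_{j,i}:=E_{j,i}\xi_{j,i}Q_{j,i}$.
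Since $\E\xi_{j,i}^2=1$, we have $\norm{\alpha_{j,i}g}_2\le\norm{Q_{j,i}g}_2$.
Since $\E\xi_{j,i}=0$, we have
\[
\xi_{j,i}=\alpha_{j,i}^*+\alpha_{j,i}+Q_{j,i}\xi_{j,i}Q_{j,i}.
\]
Operators with different $j$ commute, so expanding the product over $j$ gives
\[
\E\ip{g}{F_Wh}=\sum_{(R,C,D)}\ \sum_{\bi_D}\ \sum_{\bi_R,\bi_C}
\E\ip{\alpha_{\bi_R}Q_{\bi_D}g}{\,W_\bi\,\alpha_{\bi_C}\xi_{\bi_D}Q_{\bi_D}h}.
\]
For each $\bi_D$, apply $\op{W[R,C,\bi_D]}\le p^{|D|/2}$ to the inner sum.
Then use $|\xi_{\bi_D}|\le p^{-|D|/2}$ and the Cauchy--Schwarz inequality.
For $g,h\in\mathcal P_3$, one partition contributes at most
\[
\Big(\sum_{\bi_{R\cup D}}\norm{Q_{\bi_{R\cup D}}g}_2^2\Big)^{1/2}
\Big(\sum_{\bi_{C\cup D}}\norm{Q_{\bi_{C\cup D}}h}_2^2\Big)^{1/2}
\le3^d\norm g_2\norm h_2,
\]
by \eqref{eq:degree}.
There are $3^d$ partitions, and $F_W$ maps $\mathcal P_\ell$ into $\mathcal P_{\ell+1}$.
Taking $g=F_Wh$ gives $\norm{F_Wh}_2\le9^d\norm h_2$ for $h\in\mathcal P_2$.
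The same holds for $F_W^\T$, because transposing every $W_\bi$ does not change $\tn W$.
Therefore
\begin{equation}
\label{eq:fourth}
\norm{F_W^\T F_Wh}_2\le81^d\norm h_2\qquad(h\in\mathcal P_1).
\end{equation}

\emph{Step 2: truncation.}
Let $\tau:=81^d/2$.
Obtain $F_1$ from $F_W$ by replacing each singular value $s$ with $\min\{s,\tau\}$, and put $G:=F_W-F_1$.
Since $(s-\tau)_+\le s^2/(4\tau)$, we have $G^\T G\preceq(F_W^\T F_W)^2/(4\tau)^2$.
By \eqref{eq:fourth}, $\norm{Gh}_2\le\frac12\norm h_2$ for $h\in\mathcal P_1$.

Let $W'_\bi:=\E[\xi_\bi G]$.
Fix $(R,C,D)$, $\bi_D$, and unit block vectors $\varphi=(\varphi_{\bi_R})$ and $\psi=(\psi_{\bi_C})$.
The functions
\[
g:=|\xi_{\bi_D}|\sum_{\bi_R}\xi_{\bi_R}\varphi_{\bi_R},\qquad
h:=\xi_{\bi_D}\sum_{\bi_C}\xi_{\bi_C}\psi_{\bi_C}
\]
lie in $\mathcal P_1$ and satisfy $\norm g_2=\norm h_2=1$.
Because $|\xi_{j,i}|\,\xi_{j,i}=p^{-1/2}\xi_{j,i}$,
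\[
p^{-|D|/2}\ip{\varphi}{W'[R,C,\bi_D]\psi}=\E\ip{g}{Gh}\le\tfrac12 .
\]
Thus $W_\bi=\E[\xi_\bi F_1]+W'_\bi$ with $\op{F_1}\le\tau$ and $\tn{W'}\le\frac12$.
Repeating the construction on the successive remainders gives $F_2,F_3,\dots$ with $\op{F_s}\le2^{1-s}\tau$, and the remainders tend to zero.
The sum $F:=\sum_sF_s$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Placing the matrices $\mu_i\opL_ix$ on a block diagonal, we can write $f(x)=\nuc{\sum_\bi x_\bi L_\bi}$ for fixed matrices $L_\bi$.
Let $\Phi$ be the polar factor of $\sum_\bi Z_\bi L_\bi$, so that $\op\Phi\le1$, and put $W_\bi:=\E[Z_\bi\Phi]$.
Then $\E f(Z)=\sum_\bi\ip{W_\bi}{L_\bi}$.
For unit block vectors $\varphi$ and $\psi$,
\[
\ip{\varphi}{W[R,C,\bi_D]\psi}
=\sum_{\bi_R}\E\Big\langle\varphi_{\bi_R},\Phi\sum_{\bi_C}Z_\bi\psi_{\bi_C}\Big\rangle
\le\sum_{\bi_R}\norm{\varphi_{\bi_R}}\le n^{|R|/2},
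\]
since $\E\norm{\sum_{\bi_C}Z_\bi\psi_{\bi_C}}^2=1$.
By symmetry the bound $n^{|C|/2}$ holds too. Hence
\[
\tn W^2\le\max_{0\le t\le d}\,(n/k)^t\,n^{\lfloor(d-t)/2\rfloor}=N/\beta .
\]
With $F$ from Lemma \ref{lem:ext},
\begin{equation}
\label{eq:compare}
\E f(Z)=\E\Big\langle F,\sum_\bi\xi_\bi L_\bi\Big\rangle\le81^d\sqrt{N/\beta}\ \E f(\xi).
\end{equation}

Let $s_j$ be the number of nonzero entries of the $j$th factor of $\xi$.
Split this factor into $\lceil s_j/k\rceil$ disjointly supported pieces with at most $k$ nonzero entries each.
By padding with entries of opposite signs, each piece is the average of two vectors that have exactly $k$ nonzero entries, all of modulus $p^{-1/2}=\sqrt n\,k^{-1/2}$.
The triangle inequality gives
\[
f(\xi)\le\sqrt N\,\prod_j\lceil s_j/k\rceil\,\max_\At f .
\]
The $s_j$ are independent with mean $k$, so $\E f(\xi)\le2^d\sqrt N\max_\At f$.
Together with \eqref{eq:compare}, this proves \eqref{eq:key}.
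\end{proof}

We now deduce the theorem.
Part (a) balances unremoved noise against large-signal bias, in the spirit of \cite{bellec}.
Part (b) compares $x$ with the minimum-norm solution, a device related to the argument of \cite{oymak}.

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
(a) By scaling assume $\sigma=1$.
Put $v:=\prox_f(ax+Z)$, $e:=v-ax$ and $\rho_a^2:=\E\norm e^2$.
Then $g:=Z-e\in\partial f(v)$.
Since $f$ is a seminorm, $\ip gw\le f(w)$ for all $w$, with equality at $w=v$.
Taking $w=Z$ gives
\[
N-\E f(Z)\le\E\ip eZ\le\sqrt N\rho_a .
\]
If $\E f(Z)\le N/2$, then $\rho_a^2\ge N/4$ and we are done.
Otherwise \eqref{eq:key} gives $f(x)\ge\sqrt\beta/(2K_d)$.
We also have
\[
a\big(f(x)-\ip gx\big)=f(ax)-f(v)+\ip ge\le2f(e).
\]
The subgradients of $f$ are uniformly bounded, so $\E f(e)=\E f(Z-g)$ is bounded in $a$.
Therefore $f(x)\le-\E\ip ex+O(1/a)\le\rho_a+O(1/a)$, which proves (a).

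(b) We may assume $m<\beta\le N$.
If $f(x)=0$, then $f$ vanishes identically and uniqueness fails. So let $f(x)>0$.
Let $P$ project onto the row space of $A$, and write $Px=\lambda x+w$ with $w\perp x$.
Then $\lambda=\norm{Px}^2$ has mean $m/N$, and $\norm w^2\le\lambda$.
The law of $w$ is rotation invariant in $x^\perp$, as is that of $Z':=P_{x^\perp}Z$.
Jensen's inequality gives $\E f(Z')\le\E f(Z)$, and $\E\norm{Z'}\ge(N-1)/\sqrt N\ge\sqrt N/2$. Thus
\[
\E f(w)=\E\norm w\,\frac{\E f(Z')}{\E\norm{Z'}}\le\frac{2\sqrt m}{N}\,\E f(Z)\le2K_d\sqrt{m/\beta}\,f(x).
\]
It follows that $\E f(Px)\le3K_d\sqrt{m/\beta}\,f(x)$.
Since $APx=Ax$, the point $x$ can be a minimizer only if $f(Px)\ge f(x)$.
Markov's inequality finishes the proof.
\end{proof}

\begin{remark}[Sharpness and scope]
\label{rem:scope}
\quad
\begin{enumerate}[(a)]
\item For $k=n$, the square unfolding recovers rank-one tensors from $O(n^{\lceil d/2\rceil})$ measurements \cite{mu}.
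It is therefore optimal among all regularizers \eqref{eq:f}, up to a factor depending only on $d$.
For $d=2$, the better of the nuclear norm and the $\ell_1$ norm is optimal up to a factor $O(\log n)$.
\item Let $f=\nu(f_1,\dots,f_q)$, where the $f_s$ are nonzero functions of the form \eqref{eq:f} and $\nu$ is a norm that is monotone on $\R_+^q$, such as a weighted maximum.
Each $f_s$ is Lipschitz with constant at most $\sqrt{\pi/2}\,\E f_s(Z)$, so Gaussian concentration gives $\E\max_s[f_s(Z)/\E f_s(Z)]\le1+\sqrt{\pi\log q}$.
Applying \eqref{eq:compare} to each $f_s$ and Jensen's inequality to $\nu$ yields \eqref{eq:key} with the constant $K_d(1+\sqrt{\pi\log q})$.
Theorem \ref{thm:barrier} holds with this constant.
\item Enhancement cannot improve Theorem \ref{thm:barrier}(b).
Under $\Lambda\preceq A^*A$, every $B_i\opL_i$ vanishes on $\ker A$, so $H$ is constant on $\{v\mid Av=Ax\}$.
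\end{enumerate}
\end{remark}

\section{Application of LiGME to sparse and low-rank denoising}
\label{sec:escape}
\subsection{Dividing the noise among enhanced regularizers}
\begin{problem}[Denoising with a shared convexity budget]
\label{prob:denoise}
In Problem \ref{prob:ligme}, let $A=\Id$ and $y=\xs+\sigma Z$ with $\xs\in\Cs$.
Suppose that $\sum_i\opL_i^*\opL_i=c\Id$ for some $c>0$.
Fix $\theta\in(0,1)$ and choose $B_i:=\sqrt{\theta/(c\mu_i)}\,\Id$, so that $\Lambda=\theta\Id$.
Estimate $\xs$ by $\widehat x:=T(y)$.
\end{problem}

Let $\opL_i\xs=\sum_ls_lu_lw_l^\T$ be a singular value decomposition with all $s_l>0$.
Define the \emph{bias}
\[
b_i:=\sum_l(\mu_i-\theta s_l/c)_+\,u_lw_l^\T .
\]
The $i$th regularizer is \emph{saturated} if $b_i=0$, that is, if every $s_l\ge c\mu_i/\theta$.
A matrix $G_i$ is \emph{normal} to $\opL_i\xs$ if $u_l^\T G_i=0$ and $G_iw_l=0$ for all $l$.
If also $\op{G_i}\le\mu_i$, we say that the $i$th regularizer \emph{absorbs} $\opL_i^*G_i/\sigma$.

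\begin{lemma}
\label{lem:absorb}
In Problem \ref{prob:denoise}, suppose that the $i$th regularizer absorbs $Z_i$ for each $i\in\ind$. Then
\begin{equation}
\label{eq:absorb}
(1-\theta)\norm{\widehat x-\xs}\le\Big\|\sigma\Big(Z-\sum_iZ_i\Big)-\sum_i\opL_i^*b_i\Big\| .
\end{equation}
\end{lemma}
\begin{proof}
Write $\sigma Z_i=\opL_i^*G_i$ as above.
The matrix $\mu_i\sum_lu_lw_l^\T+G_i$ is a subgradient of $\mu_i\nuc\cdot$ at $\opL_i\xs$.
The $i$th term of $H$ is a Moreau envelope composed with $\opL_i$.
By singular value thresholding, this envelope has gradient $\sum_l\min\{\theta s_l/c,\mu_i\}u_lw_l^\T$ at $\opL_i\xs$.
Hence
\[
g:=-\sigma Z+\sum_i\opL_i^*(b_i+G_i)\in\partial J(\xs).
\]
Put $e:=\widehat x-\xs$.
Strong convexity gives $J(\widehat x)\ge J(\xs)+\ip ge+\frac{1-\theta}2\norm e^2$.
Optimality over $\Cs$ gives $J(\xs)\ge J(\widehat x)+\frac{1-\theta}2\norm e^2$.
Adding the two inequalities yields $(1-\theta)\norm e\le\norm g$.
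\end{proof}

Below we construct the $Z_i$ outside an event $\Omega$ of probability $o(N^{-2})$.
On $\Omega$ we take $Z_i=0$, which adds to $\E\norm{Z-\sum_iZ_i}^2$ at most
\begin{equation}
\label{eq:bad}
\E[\norm Z^2\mathbf 1_\Omega]\le\big(3N^2\,\Prob(\Omega)\big)^{1/2}=o(1).
\end{equation}
We put $\eta:=\sqrt{8d\log n}$, so that $e^{-\eta^2/2}=N^{-4}$.

Let $U_j$ be the column space of the mode-$j$ unfolding of $\xs$.
We use the orthogonal decomposition $\X=\bigoplus_{S\subset[d]}\X_S$, where $\X_S$ is the tensor product of the spaces $U_j^\perp$ $(j\in S)$ and $U_j$ $(j\notin S)$.

\subsection{Removal of the barrier}
Let $t$ attain the minimum in \eqref{eq:beta}, and put $q:=n^{\lceil(d-t)/2\rceil}$, so that $\beta=k^tq$.
We use three families of operators, for which $c=2d+1$.
\begin{enumerate}[(I)]
\item For each value of the first $t$ indices, the square unfolding of the resulting slice, with weight $\sigma(2\sqrt q+\eta)$.
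\item The $d$ mode unfoldings, with weight $\sigma(\sqrt{2\beta}+\eta)$.
\item Each row of each mode unfolding, with weight $\sigma\eta$.
\end{enumerate}

\begin{theorem}
\label{thm:escape}
Consider Problem \ref{prob:denoise} with the operators (I)--(III).
Let $\xs=ax$ with $x\in\At$ and
\begin{equation}
\label{eq:strength}
\theta a\ge(2d+1)(2+\eta)\,\sigma\sqrt\beta .
\end{equation}
Then $T(\xs)=\xs$, and
\[
\E\norm{\widehat x-\xs}^2\le\frac{\sigma^2}{(1-\theta)^2}\big(d(k-1)+1+o(1)\big).
\]
\end{theorem}
\begin{proof}
The nonzero singular values in the three families are $ak^{-t/2}$, $a$ and $ak^{-1/2}$.
Since $k^t\le\beta$ and $k\le\beta$, condition \eqref{eq:strength} saturates every regularizer.
Lemma \ref{lem:absorb} is deterministic, and with $Z=0$ it gives $T(\xs)=\xs$.
We now remove the noise in three stages.
The bounds used below fail with total probability $O(N^{-3})$.

First, each unfolded slice of $Z$ in family (I) has spectral norm at most $2\sqrt q+\eta$.
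So does its component normal to the corresponding slice of $\xs$, and this component is absorbed.
Exactly $k^t$ slices of $\xs$ are nonzero, and they have rank one.
The remainder $Z'$ is therefore the projection of $Z$ onto a fixed subspace of dimension at most $2qk^t=2\beta$.
Thus $\norm{Z'}\le\sqrt{2\beta}+\eta$.

Second, consider the component of $Z'$ in the sum of the $\X_S$ with $|S|\ge2$ and $\min S=j$.
Its mode-$j$ unfolding is normal to that of $\xs$ and has spectral norm at most $\norm{Z'}$.
Hence family (II) absorbs all components with $|S|\ge2$.

Third, write $x=v_1\otimes\dots\otimes v_d$.
For $i$ outside the support of $v_j$, let $x^{j,i}\in\X_{\{j\}}$ be obtained from $x$ by replacing $v_j$ with the $i$th coordinate vector.
The coefficient $\ip{Z'}{x^{j,i}}$ is a centered Gaussian variable of variance at most one, so its modulus is at most $\eta$.
The unit tensor $x^{j,i}$ is supported on row $i$ of the mode-$j$ unfolding, where $\xs$ vanishes.
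Hence family (III) absorbs $\ip{Z'}{x^{j,i}}x^{j,i}$.

What remains is the projection of $Z'$ onto a fixed subspace of dimension $1+d(n-1)-d(n-k)=d(k-1)+1$.
Its expected squared norm is at most this dimension.
Now apply \eqref{eq:absorb} and \eqref{eq:bad}.
\end{proof}

\begin{remark}[Why does enhancement help?]
Without enhancement, the total bias has inner product $f(\xs)$ with $\xs$.
Proposition \ref{prop:key} says that this must be large whenever the regularizers can absorb most of the noise.
Saturation sets the bias to zero and leaves the capacity to absorb unchanged.
\end{remark}

\subsection{Matrices and tensors of higher rank}
The same mechanism applies to signals that are neither flat nor of rank one.

\begin{theorem}
\label{thm:general}
Consider Problem \ref{prob:denoise}, and put $\mathcal R:=(1-\theta)^2\sigma^{-2}\,\E\norm{\widehat x-\xs}^2$.
In (a) and (b), let $d=2$ and let $\xs$ have rank $r$ and be supported in a $k\times k$ submatrix.
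\begin{enumerate}[(a)]
\item ($\ell_1$ and nuclear norms; $c=2$).
Use each entry with weight $\sigma\eta$ and the whole matrix with weight $\sigma(2\sqrt k+\eta)$.
If all regularizers are saturated, then $\mathcal R\le r(2k-r)+o(1)$.
\item (Group and nuclear norms; $c=3$).
Use each row and each column with weight $\sigma(\sqrt r+\eta)$, and the whole matrix with weight $3\sigma\sqrt n$.
If the nonzero singular values of $\xs$ are at least $9\sigma\sqrt n/\theta$, then $\mathcal R=O(k(r+\log n))$.
No lower bound on individual entries, rows or columns is needed.
\item (Tensors; $c=d+1$).
Use the square unfolding and the $d$ mode unfoldings, each with weight $3\sigma\sqrt{n^{\lceil d/2\rceil}}$.
Let $r_j:=\dim U_j\le r$, where $r\le n$ and $r^{\lfloor d/2\rfloor}\le n$.
If all regularizers are saturated, then $\mathcal R\le\prod_jr_j+\sum_jr_j(n-r_j)+o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
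In each case the Gaussian norm bounds used below fail with probability $o(N^{-2})$, and we conclude by \eqref{eq:absorb} and \eqref{eq:bad}.
For (a) and (b), let $P_1$ and $P_2$ be the coordinate projections onto the $k$ rows and the $k$ columns of the submatrix.
The map
\[
\Pi Z:=P_1ZP_{U_2}+P_{U_1}ZP_2-P_{U_1}ZP_{U_2}
\]
is an orthogonal projection of rank $r(2k-r)$.

(a) The entrywise regularizers absorb the entries of $Z$ outside the submatrix.
The nuclear norm absorbs $P_{U_1^\perp}P_1ZP_2P_{U_2^\perp}$, whose spectral norm is at most $2\sqrt k+\eta$.
The remainder is $\Pi Z$.

(b) The nuclear norm is saturated and absorbs $P_{U_1^\perp}ZP_{U_2^\perp}$.
The rows of $(\Id-P_1)ZP_{U_2}$ and the columns of $P_{U_1}Z(\Id-P_2)$ have norm at most $\sqrt r+\eta$.
They are nonzero only where $\xs$ has a zero row or column, so they are absorbed.
The remainder is again $\Pi Z$.
The biases come from at most $k$ rows and $k$ columns, so $\norm{\sum_i\opL_i^*b_i}\le2\sigma\sqrt k(\sqrt r+\eta)$.

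(c) Put $h:=\lfloor d/2\rfloor$, and call $\{1,\dots,h\}$ and $\{h+1,\dots,d\}$ the two halves.
Consider the component of $Z$ in the sum of the $\X_S$ for which $S$ meets both halves.
Its square unfolding is obtained from that of $Z$ by projecting onto $(\bigotimes_{j\le h}U_j)^\perp$ on the left and onto $(\bigotimes_{j>h}U_j)^\perp$ on the right.
It is normal and has spectral norm at most $3\sqrt{n^{d-h}}$, so it is absorbed.

Next, take the sum of the $\X_S$ for which $S$ lies in one half and $\min S=j$.
In the mode-$j$ unfolding this sum has the form $U_j^\perp\otimes V_j$.
Here $V_j$ contains the row space $V_j^\star$ of the unfolding of $\xs$, and
\[
\dim V_j\le\max\{n^{h-1}r^{d-h},\,n^{d-h-1}r^h\}\le n^{d-h}.
\]
The component of $Z$ in $U_j^\perp\otimes(V_j\ominus V_j^\star)$ is normal.
It is a standard Gaussian matrix between spaces of dimension at most $n^{d-h}$, so the mode-$j$ regularizer absorbs it.
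The remainder is the projection of $Z$ onto $\X_\emptyset\oplus\bigoplus_j(U_j^\perp\otimes V_j^\star)$, which has the stated dimension.
\end{proof}

\subsection{How much nonconvexity is necessary?}
Condition \eqref{eq:strength} involves the budget and the amplitude only through $\theta a$.
For fixed $d$, no design of operators and matrices $B_i$ can weaken it by more than a factor $O(\sqrt{\log n})$.
For $k=n$, Theorem \ref{thm:general}(c) matches the next bound up to a constant.

\begin{theorem}
\label{thm:budget}
In Problem \ref{prob:ligme}, let $A=\Id$, $\Cs=\X$ and $\Lambda\preceq\theta\Id$ with $\theta<1$, and let $a>0$.
Suppose that $T(ax)=ax$ for all $x\in\At$, and that $\E\norm{T(x_0+\sigma Z)-x_0}^2\le\sigma^2N/4$ for some $x_0\in\X$.
Then $\theta a\ge\sigma\sqrt\beta/(4K_d)$.
\end{theorem}
\begin{proof}
The optimality condition is $y-T(y)+\nabla H(T(y))\in\partial f(T(y))$.
By Proposition \ref{prop:basic}(a), it implies $\ip{y-T(y)}{w}\le2f(w)$ for all $w$.
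Taking $y=x_0+\sigma Z$ and $w=Z$, and then expectations, gives $\sigma N/2\le2\E f(Z)$.
By \eqref{eq:key}, some $x\in\At$ has $f(x)\ge\sigma\sqrt\beta/(4K_d)$.

At $y=ax$ the optimality condition reads $\nabla H(ax)\in\partial f(ax)$, so $f(x)=\ip{\nabla H(ax)}{x}$.
This is at most $\theta a$, because $\theta\Id-\nabla H$ is monotone and vanishes at $0$.
\end{proof}

Theorem \ref{thm:barrier} does not cover general convex constraints, or penalties defined by minimization over latent variables.
Without a bound on their size, such penalties can express any polyhedral norm, so a restriction on computation is natural.
We use the following partite form of the planted clique hypothesis; for $d\ge3$ it is the hypergraph version (cf.\ \cite{zx}).\footnote{Algorithms may use real arithmetic and draw uniform and Gaussian samples, and the parameter sequences are computable in polynomial time. Discretization of such reductions is treated in \cite{mw}.}

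\medskip
\noindent\textbf{(PC)}
Let $k\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$.
Consider a uniformly random array in $\{0,1\}^{[n]^d}$.
Consider also such an array with all entries in $I_1\times\dots\times I_d$ set to one, where the $I_j$ are independent uniform $k$-subsets of $[n]$.
Every polynomial-time test between the two has advantage tending to zero.

\begin{theorem}
\label{thm:pc}
Assume \textup{(PC)}. Let $k\le n^{1/2-\varepsilon}$, $0\le\theta<1$ and $a\ge a_0:=\sigma\sqrt{\beta/(16d\log n)}$.
Let $T:\X\to\X$ be any $(1-\theta)^{-1}$-Lipschitz map, computable in polynomial time, such that
\[
\Prob\big(\norm{T(ax+\sigma Z)-ax}\le\rho\big)\ge3/4\qquad\text{for all }x\in\At .
\]
Then $\rho+\theta a\ge a_0/8$ for all large $n$.
\end{theorem}
\begin{proof}
We first convert bits into Gaussians, as in \cite{mw,bbh}.
Put $\delta:=1/(4\sqrt{d\log n})$, so that $a_0=\sigma\delta k^{d/2}$.
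Let $\gamma$ be the standard normal density.
Let $\gamma_1$ be the density of $\mathcal N(\delta,1)$ conditioned on $(-\infty,1/(2\delta)]$.
The discarded mass is at most $2n^{-2d}$, so $\gamma_1\le e^{1/2}(1-2n^{-2d})^{-1}\gamma\le2\gamma$.
Thus $\gamma_0:=2\gamma-\gamma_1$ is a density.
Replace each bit $b$ by $\sigma$ times an independent sample from $\gamma_b$, drawn by rejection from $\gamma$, and call the resulting array $Y$.
In the uniform case $Y$ has the law of $\sigma Z$.
In the planted case its law is within $2n^{-d}$ in total variation of the law of $a_0x+\sigma Z$, where $x\in\At$ is nonnegative and independent of $Z$.

Fix a nonpositive $x_0\in\At$, and declare ``planted'' when $\norm{T(ax_0+Y)-ax_0}>\rho$.
In the uniform case this has probability at most $1/4$.
For $Y=a_0x+\sigma Z$, put $\Delta:=\norm{ax_0-ax}\le2a$ and $\Delta':=\norm{ax_0-(a-a_0)x}$.
Since $\ip{x_0}{x}\le0$ and $a_0\le a$, we have $\Delta^2-\Delta'^2\ge aa_0$.
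Hence $\Delta-\Delta'\ge a_0/4$.

The inputs $ax_0+Y$ and $ax+\sigma Z$ are at distance $\Delta'$.
Suppose that the test does not declare ``planted'' and that $\norm{T(ax+\sigma Z)-ax}\le\rho$.
The Lipschitz bound then gives $(1-\theta)(\Delta-2\rho)\le\Delta'$, and so $a_0/4\le2\theta a+2\rho$.
Consequently, if $\rho+\theta a<a_0/8$, the test detects the planted case with probability at least $3/4-o(1)$.
By (PC), this cannot happen for infinitely many $n$.
\end{proof}

The case $\theta=0$ includes every efficiently computable proximity operator of a convex function, with arbitrary convex constraints and latent variables.
Even when tuned to the amplitude, such a denoiser has $\rho^2=\Omega(\sigma^2k^d/\log n)$, against $O(\sigma^2k)$ in Theorem \ref{thm:escape}.
For $\theta>0$, the theorem shows that in this range of $k$, condition \eqref{eq:strength} is optimal up to a factor $O(\log n)$ among all polynomial-time estimators with the same Lipschitz constant and with $\rho\le a_0/16$.

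\section{Conclusion}
No choice of linear operators and weights allows a sum of $\ell_1$, group and nuclear norms to pass the barrier $\beta$ for sparse rank-one signals.
In denoising, Moreau enhancement of the same norms lowers the risk from order $\sigma^2\beta$ to order $\sigma^2k$ while the cost function stays strongly convex.
Up to a logarithmic factor, this requires the product of the convexity budget and the signal amplitude to reach $\sigma\sqrt\beta$, and that is also sufficient.
The positive results concern strong signals and $A=\Id$.
For underdetermined $A$, enhancement under overall convexity cannot lower the number of measurements (Remark \ref{rem:scope}(c)), and its effect on noise sensitivity is not treated here.

\end{document}
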